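# The Value of Large Language Models in Conjoint Analysis: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Zhang (2024) show that choices generated by a large language model (LLM) can reduce the variance of a conjoint estimate. We determine how much of this gain needs the LLM. As in their setting, there are $m$ independent human responses and $d$ attributes, and AI labels are independent of human choices given the task. We assume a known, bounded, well-conditioned sub-Gaussian design and a nondegenerate market of linear random-utility maximizers with arbitrary tastes. Accuracy must hold under a small unknown linear shift of the market's log-odds. Once $m/d$ exceeds a constant, an estimator that uses no AI comes within $O(\sqrt{dm})$ responses of the best estimator that is told the entire choice function up to this shift. If the market has $K$ bounded logit segments, the gap is also $O(Kd\log(m/d))$. We prove a lower bound of order $\min\{Kd,\sqrt{dm}\}$ on the two-level factorial design, for $K$ and $m/d$ large enough and $m$ at most polynomial in $d$. In that range, the largest share of the sample that only an AI can supply is of order $\sqrt{d/m}$.

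## 1. Introduction

Human responses to a conjoint survey are expensive. LLM responses are cheap but biased (Goli and Singh 2024). Wang, Zhang and Zhang (2024), henceforth WZZ, combine the two through an AI-augmented estimator (AAE). It learns how human choices relate to AI choices, imputes human choices on many new tasks, and fits a multinomial logit to the imputed data. With enough imputed tasks, its asymptotic variance is no larger than that of the logit fitted to the human sample, which we call the pooled logit. Their vaccine study reports data savings of 24.9% to 79.8%.

WZZ also point out that an off-the-shelf LLM is independent of the respondent once the task is fixed. All it can contribute is knowledge of the market's choice probabilities, and an analyst could try to learn those from the survey itself. The difficulty is that they form an unknown function of many variables. Lu et al. (2026) identify this difficulty as a source of the AI's value. This raises our question: *how many human responses does the best use of an ideal AI replace, compared with the best use of no AI?*

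We compare two analysts who face the same markets. One is told the choice function exactly, except for a small unknown linear shift in its log-odds. The other knows only that, before the shift, consumers maximize linear random utilities. We make two contributions under the design and nondegeneracy conditions of Section 3.

*A ceiling on the value of AI.* The first analyst can guarantee an effective sample size of $m\pm O(d)$ (Proposition 4.1). The second can guarantee $m-O(\sqrt{dm})$ for every distribution of tastes, and $m-O(Kd\log(m/d))$ for $K$ bounded logit segments (Theorem 4.2). So when $m$ is large relative to $d$, a guaranteed constant-fraction gain over the pooled logit is also available without an AI. No smoothness of the choice function is needed.

*A matching lower bound.* On the two-level factorial design, we construct markets with $K$ logit segments in which every estimator without an AI loses a constant times $\min\{Kd,\sqrt{dm}\}$ responses (Theorem 4.3). This holds when $K$ and $m/d$ are large enough and $m$ is at most polynomial in $d$. In that range the square-root ceiling is sharp up to constants, and the segment ceiling is sharp up to a logarithm.

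Section 2 reviews related work. Section 3 gives the model and estimators, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2. Literature

*AI-augmented estimation.* WZZ's Proposition A.1 splits the gain of AAE into logit misspecification and the informativeness of the AI label. The second part vanishes under conditional independence. Prediction-powered inference (Angelopoulos et al. 2023, Ji et al. 2025) and generative augmented inference (Lu et al. 2026) use the AI through a bias correction, and come with first-order asymptotic efficiency guarantees. Dorner et al. (2025) bound the savings from a model that judges a stronger model. Gao et al. (2026) measure an LLM's equivalent sample size for prediction. We study parameter estimation and optimize over all estimators on both sides.

*Semi-supervised efficiency.* Xu et al. (2025) attain the efficiency bound without external predictions, in fixed dimension and under Hölder smoothness exceeding the dimension. Robins and Ritov (1997) show that some structure is needed for such efficiency gains. The closest finite-sample work is Mou et al. (2022). For scalar linear functionals, they bound the excess over the efficient variance by a first-stage error. Our Lemma A.2 extends that bound to the logit coefficient vector. Their lower bounds hold up to constant factors, whereas we must resolve a factor $1+o(1)$. Dalalyan et al. (2006) obtain second-order results of this kind in a one-dimensional shift model. To our knowledge, neither the ceiling nor the lower bound below was known.

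*Mixtures of choice rules.* Least squares over mixtures of choice rules follows Fox et al. (2011). Prediction rates near $\sqrt{d/m}$ for mixtures of ridge functions go back to Barron (1994); see Klusowski and Barron (2017) for lower bounds. Hiding classifiers by cancelling low-order moments appears in Diakonikolas et al. (2023). The tensor moment bound in Lemma A.6 is a device from the statistical query literature (Brennan et al. 2021).

## 3. Model and Estimators

### 3.1. Setup

A task $x$ lists feature vectors $x_{(1)},\dots,x_{(k)}\in\mathbb R^d$, and the outside option has $x_{(0)}=0$. A *market* $p$ specifies $p_j(x)=\mathbb P(y=j\mid x)$ for $j=0,\dots,k$. We observe $m$ independent pairs $(x_i,y_i)$.

Let $X$ be the matrix with columns $x_{(0)},\dots,x_{(k)}$, and let $e_j$ be the $j$th unit vector. We write $|\cdot|$ for the Euclidean norm and $\|g\|_2^2=\mathbb E|g(x)|^2$.

**Assumption 3.1 (Design).** The law of $x$ is known and has finite support, of any size. For all $j$ and all unit vectors $u$,
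$$|x_{(j)}|_\infty\le1,\qquad \mathbb E\,e^{(u^\top x_{(j)})^2/\kappa^2}\le2,\qquad \sum_l\mathbb E(u^\top x_{(l)})^2\ge\lambda>0 .$$

The law is known because the researcher chooses it. The *factorial design*, with $k=1$ and $x$ uniform on $\{\pm1\}^d$, satisfies the assumption with $\kappa=2$ and $\lambda=1$.

Let $\sigma_j(x;\beta)\propto e^{\beta^\top x_{(j)}}$ be the logit model. The target is WZZ's best-in-class parameter $\beta^*(p)$, which minimizes the Kullback–Leibler divergence from $p$ to the logit model. It solves
$$\nabla\Psi(\beta)=\tau(p),\qquad\text{where }\ \Psi(\beta)=\mathbb E\log\sum_{j}e^{\beta^\top x_{(j)}}\ \text{ and }\ \tau(p)=\mathbb E\,x_{(y)} .$$
Define
$$\Omega(p)=\nabla^2\Psi(\beta^*(p)),\qquad \Sigma(p)=\mathbb E\,\mathrm{Cov}(x_{(y)}\mid x),\qquad V(p)=\operatorname{tr}(\Omega^{-1}\Sigma\,\Omega^{-1}).$$
Then $V(p)$ is the trace of the semiparametric efficiency bound for a known design (Xu et al. 2025). We measure an estimator by its *effective sample size*
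$$\mathsf{ESS}(\hat\beta,p)=\frac{V(p)}{\mathbb E|\hat\beta-\beta^*(p)|^2}.$$

Fix $R\ge1$, $0<\nu\le1/16$ and $B\ge2$. A market $q$ is *regular* if $|\beta^*(q)|\le R$ and $\Sigma(q)\succeq\nu I$. Positive constants $c$ and $C$ depend only on $k,\kappa,\lambda,R,\nu,B$, and may change from line to line.

We consider two classes of markets.

- $\mathcal R$ contains all linear random-utility markets. A consumer chooses the $j$ that maximizes $b^\top x_{(j)}+\varepsilon_j$, with ties going to the smallest index. The pair $(b,\varepsilon)$ is independent of $x$ and has an arbitrary joint law. This covers mixed logit, probit, nested logit and deterministic choice.
- $\mathcal L_K\subset\mathcal R$ contains the latent-class markets $\sum_{l=1}^K w_l\,\sigma(\cdot\,;b_l)$ with $|b_l|\le B$.

### 3.2. AI-assisted and Human-only Estimators

If an AI were known to be exactly right, no survey would be needed. We therefore allow it a simple error. The *tilt* of $q$ by $\theta\in\mathbb R^d$ is
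$$q^\theta_j(x)=\frac{q_j(x)e^{\theta^\top x_{(j)}}}{\sum_l q_l(x)e^{\theta^\top x_{(l)}}}.$$
The true market is $p=q^\theta$ for an unknown $|\theta|\le r_0$, where $r_0$ is the small constant of Lemma A.1.

A *human-only* estimator is any function of the human sample, the design and independent randomness. An *AI-assisted* estimator may also depend on $q$.

The second class includes every procedure that queries a fixed pretrained model whose outputs are independent of $y$ given $x$, since such outputs can be simulated. It allows unlimited auxiliary data, as well as prompting or fine-tuning on the human sample. It excludes an AI with information about individual respondents.

The tilt family is an ideal first stage for AAE. In the notation of WZZ's Theorem 4.3, it gives $\Gamma=\Sigma$ and $\Lambda=\Sigma^{-1}$. With unlimited auxiliary data, the asymptotic covariance of AAE then has trace $V(p)/m$.

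**Example 3.2 (A Constant Gain over the Pooled Logit).** On the factorial design with $d\ge3$, take four equal segments of deterministic consumers. Their part-worths are $(b_1,b_2,b_3,0,\dots,0)$ with $b_l=\pm1$ and $b_1b_2b_3=-1$. Then $p_1(x)=\frac12+\frac14x_1x_2x_3$ and $\beta^*=0$. The pooled logit has asymptotic covariance of trace $4d/m$, while $V(p)=3d$. So AAE with an ideal AI saves 25% of the sample relative to the pooled logit.

### 3.3. Estimation with a Residual Correction

All our upper bounds use the cross-fitted residual correction of Robins et al. (1994) and Chernozhukov et al. (2018).

> **Step 1.** Split the sample into two halves, and fit choice probabilities on each. Let $\hat p_i$ be the fit from the half that does not contain observation $i$.
>
> **Step 2.** Compute
> $$\hat\tau=\frac1m\sum_{i=1}^m\Big(X_i\big(e_{y_i}-\hat p_i(x_i)\big)+\mathbb E_x\big[X\hat p_i(x)\big]\Big),\qquad \hat\beta=\arg\min_{|\beta|\le R+2}\{\Psi(\beta)-\hat\tau^\top\beta\}.$$

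Three choices in Step 1 give three estimators.

- $\hat\beta^{\sf AI}$ uses $q^{\hat\theta}$. Here $\hat\theta$ minimizes $\Psi_q(\theta)-\bar\tau^\top\theta$ over $|\theta|\le r_0$, where $\Psi_q(\theta)=\mathbb E\log\sum_jq_j(x)e^{\theta^\top x_{(j)}}$ and $\bar\tau$ is the average of $x_{(y)}$ on the training half.
- $\hat\beta^{\sf RU}$ minimizes $\sum_i|e_{y_i}-f(x_i)|^2$ over $f\in\{g^\theta:g\in\mathcal R,\ |\theta|\le1\}$.
- $\hat\beta^{\sf LC}$ minimizes the same criterion over a smallest $\sqrt{d/m}$-net, in $\|\cdot\|_2$, of $\{g^\theta:g\in\mathcal L_K,\ |\theta|\le1\}$.

The last two are human-only.

## 4. Theoretical Limits of AI Augmentation

Assumption 3.1 holds throughout.

### 4.1. Estimation with and without AI

**Proposition 4.1 (Performance of an Ideal AI).** Let $q$ be any regular market and let $m\ge2$.

(i) For every $|\theta|\le r_0$, $\ \mathsf{ESS}(\hat\beta^{\sf AI},q^\theta)\ge m-Cd$.

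(ii) Let $0<r\le r_0$ and $m\ge Cd/r^2$. For every AI-assisted estimator $\tilde\beta$, there is a $|\theta|\le r$ with $\mathsf{ESS}(\tilde\beta,q^\theta)\le m+Cd/r^2$.

The term $d/r^2$ allows for shrinkage toward an AI whose error is known to be at most $r$. For fixed $r$ it does not grow with $m$.

**Theorem 4.2 (Performance without AI).** Let $m\ge2d$, let $q$ be regular, and let $|\theta|\le r_0$.

(i) If $q\in\mathcal R$, then $\mathsf{ESS}(\hat\beta^{\sf RU},q^\theta)\ge m-C\sqrt{dm}$.

(ii) If $q\in\mathcal L_K$, then $\mathsf{ESS}(\hat\beta^{\sf LC},q^\theta)\ge m-CKd\log(m/d)$.

In Example 3.2, for instance, the human-only estimator recovers all but $O(\sqrt{dm})$ of the $m/4$ responses that AAE gains.

### 4.2. A Lower Bound

**Theorem 4.3 (Unavoidable Loss without AI).** Consider the factorial design and fix $A>1$. There are constants $c_A,C_A>0$ with the following property. If $C_Ad\le m\le d^A$ and $K\ge C_A$, then for every human-only estimator $\hat\beta$ there is a regular $q\in\mathcal L_K$ such that
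$$\mathsf{ESS}(\hat\beta,q)\le m-c_A\min\{Kd,\sqrt{dm}\}.$$

The construction explains the square root. We build groups of consumers whose choices are uncorrelated with every attribute, so they do not affect $\beta^*$. Each group is described by about $d$ unknown signs. If its share $a$ satisfies $ma^2\lesssim d$, the survey cannot tell it from a group that chooses at random.

An analyst who knows such a group removes variance of order $a^2$, which is worth about $d$ responses. The market has room for about $1/a\asymp\sqrt{m/d}$ of these groups.

Some upper limit on $m$ is necessary. Tabulating choice frequencies on the $2^d$ tasks gives first-stage error $O(2^d/m)$, and hence a loss of $O(2^d)$ responses by Lemma A.2.

### 4.3. Value of AI

For a class $\mathcal Q$ containing a regular market, define the value of being told $q$ as
$$\mathsf{Value}(\mathcal Q)=\inf_{q}\ \sup_{\tilde\beta}\ \inf_{\theta}\ \mathsf{ESS}(\tilde\beta,q^\theta)\ -\ \sup_{\hat\beta}\ \inf_{q,\theta}\ \mathsf{ESS}(\hat\beta,q^\theta).$$
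Here $q$ ranges over the regular members of $\mathcal Q$ and $|\theta|\le r_0$. The estimator $\tilde\beta$ is AI-assisted and $\hat\beta$ is human-only.

**Corollary 4.4 (Square-Root Law).** For $m\ge Cd$,
$$\mathsf{Value}(\mathcal R)\le C\sqrt{dm},\qquad \mathsf{Value}(\mathcal L_K)\le C\min\{Kd\log(m/d),\sqrt{dm}\}.$$
Under the conditions of Theorem 4.3, with suitably adjusted $c_A$ and $C_A$,
$$\mathsf{Value}(\mathcal R)\ge c_A\sqrt{dm},\qquad \mathsf{Value}(\mathcal L_K)\ge c_A\min\{Kd,\sqrt{dm}\}.$$

The ceiling also holds market by market. Let $m\ge Cd$, and fix any regular $q\in\mathcal R$ and any AI-assisted estimator. By Proposition 4.1(ii) and Theorem 4.2(i), there is a tilt $|\theta|\le r_0$ at which that estimator leads $\hat\beta^{\sf RU}$ by at most $C\sqrt{dm}$ responses.

## 5. General Discussion

A comparison with the pooled logit combines two gains. One comes from modelling heterogeneity and can be a constant fraction of the sample. The other comes from the AI. Under our assumptions, the second is at most of order $\sqrt{d/m}$ as a fraction of the sample. Evaluations of AI augmentation should therefore include a flexible human-only baseline.

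The results have four limits.

- The constants are not explicit, so we give no numerical verdict on WZZ's small-sample experiments.
- The guarantees are worst-case over the tilt. Shrinkage toward an AI whose coefficients happen to be nearly right can gain more.
- We claim nothing about the running time of the human-only estimators.
- Like WZZ's theory, ours treats responses as independent. Repeated tasks per respondent and AI models with respondent-level information are not covered.

It remains open whether the logarithm in the segment bound is needed, and what the sharp rate is when $m$ grows faster than every power of $d$.

## Appendix: Supporting Arguments for Section 4

Write $\delta_\theta(x)=\max_j|\theta^\top x_{(j)}|$. By Assumption 3.1, $\delta_\theta$ has sub-Gaussian norm at most $C|\theta|$. Let
$$F(t)=\arg\min_{|\beta|\le R+2}\{\Psi(\beta)-t^\top\beta\},\qquad \mathrm{Risk}(p)=\mathbb E|\hat\beta-\beta^*(p)|^2$$
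for the estimator under discussion. The lemmas stated in Section A.1 are proved in Section A.2.

### A.1. Proofs of Main Results

**Lemma A.1 (Smoothness and Curvature).**

(i) $\nabla\Psi_q(\theta)=\tau(q^\theta)$ and $\nabla^2\Psi_q(\theta)=\Sigma(q^\theta)$. The derivatives of $\Psi_q$ and $\Psi$ of orders two to four have operator norm at most $C$. Also, $\nabla^2\Psi(\beta)\succeq cI$ for $|\beta|\le R+2$.

(ii) $F$ is $C$-Lipschitz. If $|\beta^*(p)|\le R+1$, then within distance $c$ of $\tau(p)$, $F$ is the inverse of $\nabla\Psi$ and its first three derivatives are bounded by $C$.

(iii) There is a constant $r_0\in(0,1]$ such that, for regular $q$ and $|\theta|\le r_0$,
$$|\beta^*(q^\theta)|\le R+1,\qquad \Sigma(q^\theta)\succeq\nu I/2,\qquad cd\le V(q^\theta)\le Cd.$$

(iv) For all markets $g,h$, at every $x$,
$$|g^\theta-h^\theta|_1\le2e^{2\delta_\theta}|g-h|_1,\qquad |g^\theta-g^{\theta'}|_1\le2\delta_{\theta-\theta'}.$$

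**Lemma A.2 (From First-Stage Error to Risk).** Suppose $|\beta^*(p)|\le R+1$ and both fits in Step 1 satisfy $\mathbb E\|\hat p-p\|_2^2\le\eta$. Then
$$\mathrm{Risk}(p)\le\frac{V(p)}m+C\frac dm\Big(\eta+\frac dm\Big).$$
If also $V(p)\ge cd$, it follows that $\mathsf{ESS}\ge m-C(m\eta+d)$.

For $0<r\le1$, let $\varpi_r$ be the product of $d$ copies of the density $\rho^{-1}\cos^2(\pi t/2\rho)$ on $[-\rho,\rho]$, where $\rho=r/\sqrt d$. It is supported in the ball of radius $r$, and $\mathbb E|\nabla\log\varpi_r|^2=\pi^2d^2/r^2$. The next lemma is a form of the van Trees inequality (Gill and Levit 1995).

**Lemma A.3 (Bayes Risk).** Let $\{p_\theta:|\theta|\le r\}$ be a smooth family of markets with common support and $|\beta^*(p_\theta)|\le R+1$. Let $s$ be the score of one observation, and put $\varphi=\Omega(p_\theta)^{-1}X(e_y-p_\theta(x))$. Let $M(\theta)$ be a smooth matrix function such that $M$ and its derivatives in unit directions have operator norm at most $C$. Then every estimator satisfies
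$$\mathbb E_{\varpi_r}\big[m\,\mathrm{Risk}(p_\theta)-V(p_\theta)\big]\ge-\mathbb E_{\varpi_r}\mathbb E|\varphi-Ms|^2-\frac{Cd^2}{mr^2}.$$

**Proof of Proposition 4.1.** (i) The function $\Psi_q$ is $\nu/2$-strongly convex on the ball of radius $r_0$, so $|\hat\theta-\theta|\le(2/\nu)|\bar\tau-\tau(q^\theta)|$. Since $|x_{(y)}|^2\le d$, we get $\mathbb E|\hat\theta-\theta|^2\le Cd/m$. Lemma A.1(iv) gives $\eta\le Cd/m$, and Lemma A.2 applies.

(ii) The family $q^\theta$ has score $s=X(e_y-q^\theta(x))$. Take $M=\Omega(q^\theta)^{-1}$. This is admissible by Lemma A.1, and $\varphi=Ms$. By Lemma A.3, some $|\theta|\le r$ satisfies
$$m\,\mathrm{Risk}(q^\theta)\ge V(q^\theta)\Big(1-\frac{Cd}{mr^2}\Big).$$
Inverting this inequality when $m\ge2Cd/r^2$ gives the claim. ∎

Below, $P_n$ is the empirical mean over $n$ observations and $P$ is the population mean.

**Lemma A.4 (Uniform Deviation).** Let $\ell_{g,\theta}(x,y)=|e_y-g^\theta(x)|^2$. Under any market,
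$$\mathbb E\sup_{g\in\mathcal R,\ |\theta|\le1}|(P_n-P)\ell_{g,\theta}|\le C\sqrt{d/n}.$$

**Proof of Theorem 4.2.** Put $p=q^\theta$, and let $n\ge m/3$ be the size of a training half.

(i) The design is finite, so $\mathcal R$ is a polytope and the least-squares fit exists. The excess population loss of a fit $f$ equals $\|f-p\|_2^2$. Since $p$ belongs to the fitted class, the excess loss of $\hat p$ is at most twice the supremum in Lemma A.4. Thus $\eta\le C\sqrt{d/m}$, and Lemma A.2 applies.

(ii) Lemma A.1(iv) and Hölder's inequality show that, for $g,g'\in\mathcal L_K$,
$$\|g^\theta-g'^{\,\theta'}\|_2\le C\Big(|w-w'|_1+\max_l|b_l-b_l'|+|\theta-\theta'|\Big).$$
The net $\mathcal G$ therefore satisfies $\log|\mathcal G|\le CKd\log(m/d)$.

For $f\in\mathcal G$, put $Z_f=|e_y-f|^2-|e_y-p|^2$. Then $PZ_f=\|f-p\|_2^2$, $|Z_f|\le2$ and $PZ_f^2\le8PZ_f$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $Pe^{-Z_f/16}\le e^{-PZ_f/32}$. Hence
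$$\mathbb E\max_{f\in\mathcal G}\big(\tfrac12PZ_f-P_nZ_f\big)\le\frac{16\log|\mathcal G|}{n}.$$
The least-squares fit satisfies $\mathbb E\,P_nZ_{\hat p}\le\min_fPZ_f\le d/m$. So $\eta\le CKd\log(m/d)/m$, and Lemma A.2 applies. ∎

**Proof of Theorem 4.3.** Put $Y=2y-1$ and describe a market by $\mu(x)=\mathbb E[Y\mid x]$. A logit segment with part-worths $b$ has $\mu(x)=\tanh(b^\top x/2)$. On this design,
$$\tau=\tfrac12\mathbb E[\mu(x)x],\qquad \Omega\preceq\tfrac14I,\qquad V=\tfrac14\mathbb E\big[(1-\mu^2)\,|\Omega^{-1}x|^2\big].\tag{A.1}$$
Fix an odd integer $L\ge20A$. Since $d^{A-1}\ge C_A$, we may assume that $d$ is as large as we like in terms of $A$.

*Step 1: hidden groups.* Choose disjoint blocks $I_1,\dots,I_L$ of $\lfloor d/L\rfloor$ coordinates each. For $v\in\{\pm1\}^d$, define
$$t_l=\frac1{\sqrt d}\sum_{i\in I_l}v_ix_i,\qquad h_v(x)=f(t):=2^{-L}\sum_{\xi\in\{\pm1\}^L}\tanh\big(\xi_1\cdots\xi_L\ \xi^\top t\big).$$
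Thus $h_v$ is an equal mixture of $2^L$ logit segments, each with part-worths of norm at most 2. Below, $v$ is uniformly distributed.

**Lemma A.5 (Hidden Groups).** We have $\mathbb E_x[h_v(x)x]=0$ for every $v$, and $\mathbb E_vh_v(x)=0$ for every $x$. For large $d$, $\|h_v\|_2^2\ge c_L>0$. Moreover,
$$|\langle h_v,h_{v'}\rangle|\le C_L\prod_{l=1}^L|\rho_l|,\qquad\text{where }\ \rho_l=\frac1d\sum_{i\in I_l}v_iv_i' .$$

**Lemma A.6 (One Group Is Invisible).** There is a $\gamma_L\in(0,1)$ such that the following holds for $a=\gamma_L\sqrt{d/m}$. Let $\mu_0$ satisfy $|\mu_0|+a\le1$ and $\|(1-\mu_0^2)^{-1}\|_2\le4$. Then the law of $m$ observations from $\mu_0+ah_v$, averaged over $v$, is within total variation $C_Ld^{1/2-L/8}$ of their law under $\mu_0$.

*Step 2: the markets.* With this $a$, put
$$J=\min\Big\{\Big\lfloor\frac{K-1}{2^L}\Big\rfloor,\Big\lfloor\frac1{2a}\Big\rfloor\Big\},\qquad \omega=Ja\le\tfrac12,\qquad \alpha=1-\omega,\qquad r=J^{-1/3}.$$
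Then $J\ge c_A\min\{K,\sqrt{m/d}\}$. By enlarging $C_A$, we can make $J$ large and $r$ small.

For $|b|\le r$ and $\mathbf v=(v_1,\dots,v_J)$, write $T=\tanh(b^\top x/2)$ and define
$$\mu_b=\alpha T,\qquad \mu_{b,\mathbf v}=\alpha T+a\sum_{j=1}^Jh_{v_j}.$$
The market $\mu_{b,\mathbf v}$ has at most $1+J2^L\le K$ segments, so it lies in $\mathcal L_K$. By Lemma A.5, both markets have $\tau=\alpha\nabla\Psi(b)$. They therefore share $\Omega$ and $\beta^*=F(\alpha\nabla\Psi(b))$, and $|\beta^*|\le Cr\le1$.

Let $\mu$ be $\alpha T$ plus any subset of the $J$ terms $ah_{v_j}$. Then
$$1-\mu^2\ge1-|\mu|\ge\alpha(1-|T|)\ge\tfrac12e^{-|b^\top x|}.\tag{A.2}$$
For $r\le1/4$ and unit $u$, this gives
$$u^\top\Sigma u\ge\tfrac18\mathbb E\big[(1-|b^\top x|)(u^\top x)^2\big]\ge\tfrac18(1-\sqrt3\,r)\ge\tfrac1{16}.$$
So all these markets are regular. Inequality (A.2) also gives $\|(1-\mu^2)^{-1}\|_2^2\le8e^{2r^2}\le16$.

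*Step 3: the groups lower the efficient variance.* Draw $v_1,\dots,v_J$ independently. When (A.1) is averaged over $\mathbf v$, all cross terms vanish because $\mathbb E_vh_v(x)=0$. Since $|\Omega^{-1}x|^2\ge16d$,
$$\mathbb E_{\mathbf v}V(\mu_{b,\mathbf v})\le V(\mu_b)-4c_LJa^2d.\tag{A.3}$$

*Step 4: the groups do not lower the risk.* Project the estimator onto the unit ball. This cannot increase its loss, and the loss is now at most 4.

Fix $b$ and add the $J$ groups one at a time. At step $j$, condition on $v_1,\dots,v_{j-1}$ and apply Lemma A.6, whose hypotheses follow from Step 2. By convexity and the triangle inequality, the sample law under $\mu_b$ and the $\mathbf v$-averaged law under $\mu_{b,\mathbf v}$ differ in total variation by at most
$$JC_Ld^{1/2-L/8}\le C_A\sqrt m\,d^{-L/8}\le C_Am^{-2}.$$
The last inequality uses $m\le d^A$ and $L\ge20A$. The target $\beta^*$ does not depend on $\mathbf v$, so
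$$\mathbb E_{\mathbf v}\mathrm{Risk}(\mu_{b,\mathbf v})\ge\mathrm{Risk}(\mu_b)-C_Am^{-2}.\tag{A.4}$$

*Step 5: the risk without the groups.* In the family $\mu_b$,
$$s=\frac\alpha2\,\frac{1-T^2}{1-\alpha^2T^2}\,(Y-\mu_b)\,x,\qquad \varphi=\frac12(Y-\mu_b)\,\Omega^{-1}x.$$
Take $M=\alpha^{-1}\Omega^{-1}$, which is admissible by Lemma A.1. Then
$$\varphi-Ms=\frac{(1-\alpha^2)T^2}{1-\alpha^2T^2}\,\varphi .$$
We have $\mathbb E[(Y-\mu_b)^2\mid x]=1-\alpha^2T^2$ and $(1-\alpha^2T^2)^{-1}\le e^{|b^\top x|}$. Therefore
$$\mathbb E|\varphi-Ms|^2\le Cd\,\omega^2\,\mathbb E\big[(b^\top x)^4e^{|b^\top x|}\big]\le Cd\,\omega^2r^4.$$
Lemma A.3 now gives
$$\mathbb E_{\varpi_r}\big[m\,\mathrm{Risk}(\mu_b)-V(\mu_b)\big]\ge-Cd\,\omega^2r^4-\frac{Cd^2}{mr^2}\ge-CJ^{2/3}\,\frac{d^2}m,\tag{A.5}$$
where we used $\omega^2\le J^2d/m$ and $r=J^{-1/3}$.

*Step 6: conclusion.* Combining (A.3), (A.4) and (A.5),
$$\mathbb E_{b,\mathbf v}\big[m\,\mathrm{Risk}(\mu_{b,\mathbf v})-V(\mu_{b,\mathbf v})\big]\ge\frac{d^2}m\big(4c_L\gamma_L^2J-CJ^{2/3}\big)-\frac{C_A}{m}\ge c_A\frac{Jd^2}m$$
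once $J$ and $d$ are large enough. Some $(b,\mathbf v)$ attains at least this average.

Since $V\le Cd$, that market satisfies $m\,\mathrm{Risk}\ge V(1+c_AJd/m)$. Decreasing $c_A$ if necessary, we have $c_AJd/m\le1$. Hence $\mathsf{ESS}\le m-c_AJd/2$. ∎

**Proof of Corollary 4.4.** By Proposition 4.1 with $r=r_0$, the first term in $\mathsf{Value}$ lies within $Cd$ of $m$. Theorems 4.2 and 4.3 bound the second term. For $\mathcal R$, apply Theorem 4.3 with $K\ge\sqrt{m/d}$. The term $Cd$ is absorbed in the lower bounds when $K$ and $m/d$ are large enough. ∎

### A.2. Proofs of the Supporting Lemmas

**Proof of Lemma A.1.** (i) The derivatives of $\Psi_q$ are expected conditional cumulants of $x_{(y)}$ under $q^\theta$. In unit directions $u_1,\dots,u_n$, with $n\le4$, they are bounded by $C\,\mathbb E\prod_i\delta_{u_i}\le C$. Up to an additive constant, $\Psi$ is the case of uniform $q$.

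For the curvature, note that
$$u^\top\nabla^2\Psi(\beta)u\ge\mathbb E\sum_{j\ge1}\sigma_0\sigma_j(u^\top x_{(j)})^2 .$$
By Cauchy–Schwarz, for a large constant $H$, the event $\{\delta_\beta>H\}$ contributes at most $\lambda/2$ to $\sum_j\mathbb E(u^\top x_{(j)})^2$. Off that event, $\sigma_0\sigma_j\ge c$.

(ii) Strong convexity makes $F$ Lipschitz. Since $F(\tau(p))=\beta^*(p)$, the constraint is inactive near $\tau(p)$. The derivative bounds follow by differentiating $\nabla\Psi(F(t))=t$ and using (i).

(iii) By (i), $\tau(q^\theta)$ and $\Sigma(q^\theta)$ are $C$-Lipschitz in $\theta$. Together with (ii), this gives the first two claims for small $r_0$. The eigenvalues of $\Omega$ and $\Sigma$ then lie in $[c,C]$, which gives the third.

(iv) For nonzero nonnegative vectors $a,a'$, we have $\big|a/|a|_1-a'/|a'|_1\big|_1\le2|a-a'|_1/|a|_1$. This gives the first bound. The second follows by integrating the derivative of $g^\theta$ in direction $u$, which is
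$$\big(\operatorname{diag}g^\theta-g^\theta(g^\theta)^\top\big)X^\top u.\tag{A.6}$$
∎

**Proof of Lemma A.2.** Put $\Delta=\hat\tau-\tau(p)$. Taylor's theorem and Lemma A.1(ii) give a symmetric trilinear form $\mathcal T$, of norm at most $C$, such that
$$|\hat\beta-\beta^*|^2\le|\Omega^{-1}\Delta|^2+\mathcal T[\Delta,\Delta,\Delta]+C|\Delta|^4\tag{A.7}$$
whenever $|\Delta|\le c$. After enlarging $C$, this also holds for $|\Delta|>c$, because $F$ is Lipschitz.

Write $\Delta=U+D$ with $U=U_1+U_2$ and $D=D_1+D_2$. With sums taken over half $l$ of the sample,
$$U_l=\frac1m\sum_iX_i\big(e_{y_i}-p(x_i)\big),\qquad D_l=\frac1m\sum_i\Big(X_i(p-\hat p_i)(x_i)-\mathbb E_x\big[X(p-\hat p_i)(x)\big]\Big).$$

The term $U_1$ has mean zero given half 2 and the tasks of half 1, and these determine $D_1$. The term $D_1$ has mean zero given half 2, which determines $U_2$. The same holds with the halves exchanged. So $U$ and $D$ are uncorrelated.

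Given the other half, each of the four sums has independent centered terms of norm at most $4\sqrt d/m$. Therefore
$$\mathbb E|\Omega^{-1}U|^2=\frac{V}{m},\qquad \mathbb E|D|^2\le\frac{Cd\eta}m,\qquad \mathbb E|U|^4+\mathbb E|D|^4\le\frac{Cd^2}{m^2}.$$
By independence, $|\mathbb E\,\mathcal T[U,U,U]|\le Cd^{3/2}/m^2$. Finally,
$$\mathbb E\big|\mathcal T[\Delta,\Delta,\Delta]-\mathcal T[U,U,U]\big|\le C\,\mathbb E\big[|D|(|U|^2+|D|^2)\big]\le C\frac dm\sqrt{\frac{d\eta}m}\le C\frac dm\Big(\eta+\frac dm\Big).$$
Taking expectations in (A.7) completes the proof. ∎

**Proof of Lemma A.3.** We may assume that the Bayes risk is finite. Put $\psi(\theta)=\beta^*(p_\theta)$. Differentiating $\nabla\Psi(\psi)=\tau(p_\theta)$ shows that the Jacobian of $\psi$ is $\mathbb E[\varphi s^\top]$. Define
$$Z=M\sum_{i=1}^ms_i+\zeta,\qquad \zeta=M\nabla\log\varpi_r+\sum_{l=1}^d(\partial_lM)e_l .$$
Then $\mathbb E|\zeta|^2\le Cd^2/r^2$ and $\mathbb E|Z|^2=m\,\mathbb E|Ms|^2+\mathbb E|\zeta|^2$, where expectations include the prior.

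Let $\mathcal P$ be the joint density of $\theta$ and the data. It vanishes on the boundary of the prior's support, and $Z_j\mathcal P=\sum_l\partial_l(M_{jl}\mathcal P)$. Integration by parts therefore gives
$$\mathbb E[(\hat\beta-\psi)^\top Z]=\mathbb E[\varphi^\top Ms].$$
Expanding $\mathbb E|\hat\beta-\psi-Z/m|^2\ge0$ yields
$$m\,\mathbb E|\hat\beta-\psi|^2\ge\mathbb E|\varphi|^2-\mathbb E|\varphi-Ms|^2-\frac{\mathbb E|\zeta|^2}m.$$
For each $\theta$, the mean of $|\varphi|^2$ is $V(p_\theta)$. ∎

**Proof of Lemma A.4.** We use two published inequalities. In both, the $\xi$'s are independent random signs.

- (Maurer 2016.) Suppose real functions $f_i$ and vector functions $\phi_i$ satisfy $|f_i(g)-f_i(g')|\le|\phi_i(g)-\phi_i(g')|$. Then $\mathbb E\sup_g\sum_i\xi_if_i(g)\le\sqrt2\,\mathbb E\sup_g\sum_{i,j}\xi_{ij}\phi_{ij}(g)$.
- (van der Vaart and Wellner 1996, Theorem 2.6.4 with Corollary 2.2.8.) For a class of sets $S$ with VC dimension at most $D$, where $D\ge1$, and for fixed points and weights, $\mathbb E\sup_S|\sum_i\xi_iw_i1_S(x_i)|\le C(D\sum_iw_i^2)^{1/2}$.

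*Step 1: a bound over $\mathcal R$.* The choices of a consumer $(b,\varepsilon)$ on $n$ tasks are determined by the signs of at most $nk^2$ linear forms in $D=d+k+1$ variables. For $n\ge D$, there are at most $(Cnk^2/D)^D$ sign patterns. So the sets of tasks on which a consumer picks option $j$ form a class of VC dimension at most $Cd$.

Suppose that functions $f_g(x,y)$, indexed by $g\in\mathcal R$, satisfy $|f_g|\le w(x)$ and $|f_g-f_{g'}|\le w(x)|g(x)-g'(x)|$. Symmetrize, and apply Maurer's inequality with $\phi_i(g)=w(x_i)g(x_i)$. The resulting process is linear in $g$, so its supremum is attained at a single consumer. Applying the VC bound to each option gives
$$\mathbb E\sup_{g\in\mathcal R}|(P_n-P)f_g|\le C\|w\|_2\sqrt{d/n}.\tag{A.8}$$
This applies to $f_g=\ell_{g,0}$ with a constant $w$.

*Step 2: increments in $\theta$.* Fix $\theta,\theta'$ in the unit ball, and put $f_g=\ell_{g,\theta}-\ell_{g,\theta'}$. By (A.6), the derivative of the loss along the segment from $\theta'$ to $\theta$ is a polynomial in the tilted probabilities. On the simplex, this polynomial is bounded by $C\delta_{\theta-\theta'}$ and is $C\delta_{\theta-\theta'}$-Lipschitz.

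Hence $|f_g|\le C\delta_{\theta-\theta'}$. By Lemma A.1(iv), the bound (A.8) applies with
$$w=Ce^{2\max(\delta_\theta,\delta_{\theta'})}\,\delta_{\theta-\theta'},\qquad \|w\|_2\le C|\theta-\theta'|.$$
So $W(\theta,\theta')=\sup_g|(P_n-P)f_g|$ has mean at most $C|\theta-\theta'|\sqrt{d/n}$.

Reveal the observations one at a time. The $i$th martingale increment of $W$ is bounded in absolute value by $C(\delta_{\theta-\theta'}(x_i)+\mathbb E\delta_{\theta-\theta'})/n$. It is therefore conditionally sub-Gaussian with parameter $C|\theta-\theta'|/n$. Consequently $W-\mathbb EW$ is sub-Gaussian with parameter $C|\theta-\theta'|/\sqrt n$.

*Step 3: chaining.* Take $2^{-l}$-nets of the unit ball, of size at most $(3\cdot2^l)^d$, starting from $\{0\}$ at $l=0$. Link each point at level $l\ge1$ to a nearest point at level $l-1$. By Step 2, the expected maximum of $W$ over these links is at most $C2^{-l}\sqrt{ld/n}$. Sum over $l$ and add the bound at $\theta=0$. The loss is continuous in $\theta$, uniformly in $g$, so the bound extends to the whole ball. ∎

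**Proof of Lemma A.5.** Since $\tanh$ is odd,
$$f(t)=2^{-L}\sum_\xi\xi_1\cdots\xi_L\tanh(\xi^\top t).$$
So $f$ is odd in each coordinate. Flipping $x$ on a block that does not contain $i$ shows $\mathbb E_x[h_vx_i]=0$. Flipping $v$ on one block shows $\mathbb E_vh_v(x)=0$.

Because $L$ is odd, $\partial_1\cdots\partial_Lf(0)=\tanh^{(L)}(0)\ne0$. Thus $f$ is bounded, continuous and not identically zero. The law of $t$ does not depend on $v$, and it converges to $N(0,I/L)$ as $d\to\infty$. Hence $\|h_v\|_2^2$ has a positive limit.

For the last claim, work in block $l$. Pair as many coordinates with $v_iv_i'=1$ as possible with coordinates with $v_iv_i'=-1$. The remaining $d|\rho_l|$ coordinates share one sign $o_l$. The arguments of $h_v$ and $h_{v'}$ are then
$$t_l=P_l+Q_l+E_l,\qquad t_l'=P_l-Q_l+o_lE_l .$$
All the variables $P_l,Q_l,E_l$ are independent. The variables $P_l$ and $Q_l$ have the same law, and $E_l$ has mean zero and variance $|\rho_l|$.

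With $\circ$ denoting the coordinatewise product, define
$$H(z)=\mathbb E\big[f(P+Q+z)\,f(P-Q+o\circ z)\big].$$
If $z_l=0$, exchanging $P_l$ and $Q_l$ preserves the first factor and negates the second. So $H$ vanishes on every coordinate hyperplane.

For smooth $g$, Taylor's formula gives
$$\mathbb Eg(E_l)-g(0)=\mathbb E\Big[E_l^2\int_0^1(1-u)\,g''(uE_l)\,du\Big].$$
Apply this in each coordinate in turn. All boundary terms vanish, and we obtain
$$|\langle h_v,h_{v'}\rangle|=|\mathbb EH(E)|\le\sup|\partial_1^2\cdots\partial_L^2H|\ \prod_l|\rho_l| .$$
The supremum is at most $C_L$ because every derivative of $\tanh$ is bounded. ∎

**Proof of Lemma A.6.** Put $w=(1-\mu_0^2)^{-1}$. The likelihood ratio of one observation is $1+ah_v(x)Y/(1+Y\mu_0(x))$. With $v,v'$ independent, the chi-square divergence of the mixture therefore satisfies
$$1+\chi^2=\mathbb E_{v,v'}\big(1+a^2\langle h_v,wh_{v'}\rangle\big)^m.\tag{A.9}$$

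For any function $g$ and any $n\ge1$, Cauchy–Schwarz in the $n$-fold tensor product gives
$$\big|\mathbb E_v\langle h_v,g\rangle^n\big|=\big|\langle\mathbb E_vh_v^{\otimes n},g^{\otimes n}\rangle\big|\le\|g\|_2^n\,\big(\mathbb E_{v,v'}\langle h_v,h_{v'}\rangle^n\big)^{1/2}.$$
The $\rho_l$ are independent, and Khintchine's inequality gives $\mathbb E|\rho_l|^n\le(n/d)^{n/2}$. Combine this with Lemma A.5 and the bound $|\langle h_v,h_{v'}\rangle|\le1$. For some $C_L'\ge1$,
$$\big(\mathbb E\langle h_v,h_{v'}\rangle^n\big)^{1/2}\le\min\big\{1,\ C_L'(n/d)^{L/4}\big\}^n\le\Big(\frac{C_L'n}d\Big)^n\Big(\frac nd\Big)^{L/4-1}.$$
The last inequality is checked separately for $n\le d$ and $n>d$, using $L\ge4$.

Now expand (A.9), using $\binom mn\le(em/n)^n$ and $\|wh_{v'}\|_2\le4$. With $\gamma_L^2=1/(8eC_L')$,
$$\chi^2\le\sum_{n\ge1}\Big(\frac{4eC_L'ma^2}d\Big)^n\Big(\frac nd\Big)^{L/4-1}=\sum_{n\ge1}2^{-n}\Big(\frac nd\Big)^{L/4-1}\le C_Ld^{1-L/4}.$$
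Total variation is at most $\sqrt{\chi^2}$. ∎
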